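# Asymptotically Optimal Memory–Age Tradeoffs for Threshold-Coded Gossip Without Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source encodes each status update into $n$ keys, of which any $k+1$ determine the update and any $k$ reveal nothing. The nodes of a gossip network forward only information about their own keys. We determine the smallest version age as a function of node memory, over all threshold systems and all such protocols, in the limit $k\to\infty$. The network is homogeneous and fully connected with $O(n)$ nodes, and $k/n$ is bounded away from $1$. Memory is measured in units of one update; headers and already decoded updates are not counted.

With average memory $M$, the optimal age is $1+\frac1{2M}$ times the age with unlimited memory. With a noninteger hard limit $M>1$, the factor is $1+\frac1{2\lfloor M\rfloor}$. Keys that are $1+\omega(1/k)$ times as long as the update suffice. Over the class of ideal systems, which contains Shamir's scheme, the optimal factor under average memory is instead $1+\frac{1+\sqrt{1+4M}}{2M}$, provided that the key holders are fixed and $k/n\to0$. This second law persists for keys of size $1+o(1/k)$ if $n\ge k^3$.

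## I. Introduction

When status updates are protected by secret sharing, a receiver learns nothing about an update until it has heard from enough other nodes. Until then it has to store what it has collected, while the source keeps producing newer versions. The freshness of its information therefore depends on how much it can store.

Age of information was introduced in [3], and version age in [4], [5]. The literature on age in gossip networks is surveyed in [6]; it includes file slicing and network coding [7] and a representation by first passage percolation [8].

Bayram, Bastopcu, Belabbas and Başar [1], [2] initiated the study of gossip with $k$-out-of-$n$ threshold systems and asked what memory is worth in this setting. They compared two protocols. In a large fully connected network in which every node gets a key, their memory scheme has age $k\lambda_s/\lambda_e$ and their memoryless scheme has age $(1+\lambda_s/\lambda_e)^k-1$. Here $\lambda_s$ is the update rate and $\lambda_e$ is the gossip rate. The first scheme has no fixed bound on its buffer, and in both a receiver holds $k$ keys of a version before it decodes. They also proposed studying more informative keys and nonlinear decryption.

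In this work, we treat memory as a quantity and optimize over the code and the protocol together. We keep the rule of [1] that nodes do not relay the keys of others. Our contributions, all in the limit $k\to\infty$ specified in Sec. II, are the following.

- On the homogeneous fully connected network, with any number of subscribers, average memory $M$ multiplies the optimal age by exactly $1+\frac1{2M}$. A noninteger peak memory $M>1$ multiplies it by $1+\frac1{2\lfloor M\rfloor}$. Thus a node that can store slightly more than one update is within a factor $3/2$ of a node with unlimited memory.
- The same factors hold simultaneously at all nodes of an arbitrary network in full subscription, under conditions on the in-degrees and rates.
- For ideal systems, whose keys are exactly as long as the update, the factor under average memory is $1+\frac{1+\sqrt{1+4M}}{2M}$. This result assumes that only subscribers get keys and that $k/n\to0$. The converse covers nonlinear systems, nonlinear decoders and memories that mix versions.
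- If moreover $n\ge k^3$, the change from one law to the other occurs at a key redundancy of order $1/k$.

Several ingredients of our constructions are known. The ideal system in Sec. V is a communication-efficient secret sharing scheme of the kind introduced by Wang and Wong [10] and developed in [11], [12]. The system in Sec. IV combines Shamir's scheme [9], replicated sharing [13] and coset coding [14]; see also [15]. Serving updates in cycles appears in [7]. Prior work on efficient reconstruction minimizes the download [10]–[12] or the number of additions [16] for one secret. To our knowledge, the memory needed to decode a stream of secrets from keys arriving in random order has not been determined before.

Sec. II gives the model and Sec. III the preliminaries. General systems are analyzed in Sec. IV and ideal systems in Sec. V. Sec. VI discusses the value of memory, and Sec. VII concludes.

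## II. System Model and Metric

**Network.** We use the network of [1]. It has a source and $m$ receivers. Node $i$ *contacts* node $j$ at the times of a Poisson process of rate $\lambda_{ij}$. In the *scalable homogeneous network* (SHN), $\lambda_{ij}=\lambda_e/(m-1)$ for all $i\ne j$. Versions $1,2,\dots$ are generated at the times $\tau_1<\tau_2<\cdots$ of a Poisson process $N_0(t)$ of rate $\lambda_s$, and $\tau_0=0$. These processes are independent.

At time $\tau_\ell$, the $n$ keys of version $\ell$ go to $n$ *holders*, in the order of their labels. The holders are $s$ fixed subscribers and $n-s$ other nodes, drawn uniformly and independently for each version. The case $s=n$ is *total key subscription*, and we include in it *full subscription*, $s=n=m$.

**Threshold systems.** A threshold system consists of finite random variables $(W,Y_1,\dots,Y_n)$. The update $W$ is uniform, any $k$ keys $Y_i$ are jointly independent of $W$, and any $k+1$ keys determine $W$. Different versions use independent copies of the system.

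The base of logarithms is chosen so that $H(W)=1$. The *size* of a variable is the logarithm of its number of possible values. We allow keys of size at most
$$\alpha=1+\beta/k,$$
where $\beta$ may depend on $k$. Systems with $\beta=0$ are *ideal*. We use the standard bound [17]
$$H(Y_i\mid Y_U)\ge1\qquad\text{for } i\notin U,\ |U|\le k. \tag{1}$$
To see it, enlarge $U$ to $k$ elements and note that $I(W;Y_i\mid Y_U)=1$.

**Protocols.** The *history* consists of the update times, contact times, holder sets and the protocol's random choices. It is independent of the values of the updates and keys. Entropies are always computed with the history fixed, while $\Pr$ and $\mathbb E$ refer to the history. A protocol obeys three rules.

1. The memory content $Z_j(t)$ of node $j$ is initially empty and changes finitely often in bounded time. Each new content is a function of the previous content and of the key or message arriving at that time, if any.
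2. At a contact, the sender computes a message from its memory. The message must be a function of the keys that the sender received from the source.
3. The functions used at time $t$ may depend on the whole history up to $t$, and are otherwise arbitrary.

By rule 2, everything sent by any $k$ nodes is independent of the updates.

Let $\mu_j(t)\ge H(Z_j(t))$ be the size of $Z_j(t)$. It includes whatever the node keeps for forwarding. A protocol has *peak memory* $M$ if $\mu_j(t)\le M$ always. It has *average memory* $M$ if $\limsup_{T\to\infty}\frac1T\mathbb E\int_0^T\mu_j(t)\,dt\le M$ for every $j$.

Rule 3 makes timing and header information free. Our constructions use only a common clock, version stamps and key indices, whose lengths do not grow with the length of an update.

**Metric.** Node $j$ *decodes* a version at time $t$ if the whole update is a function of $Z_j(t^-)$ and of what arrives at $t$. The update is then passed to the application and need not be stored. Let $N_j(t)$ be the newest version decoded by time $t$, with $N_j(0)=0$. The version age is
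$$\Delta_j=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(N_0(t)-N_j(t)\big)\,dt .$$
A *record* is a time $t$ at which $N_j$ increases, and its *delay* is $t-\tau_{N_j(t)}$.

**Asymptotic regime.** On the SHN, we fix $\lambda_s$, $\lambda_e$, $M$ and $\kappa<1$, and let
$$k\to\infty,\qquad k\le\kappa n,\qquad m=O(n). \tag{2}$$
Our benchmark is
$$\Delta_\infty=\frac{(m-1)\lambda_s}{\lambda_e}\ln\frac n{n-k}=\Theta(k).$$
By [1, Cor. 1.1], the memory scheme in total key subscription has age $(1+o(1))\Delta_\infty$.

Given limits on memory and key size, we say that the *optimal age ratio* is $\rho$ if two statements hold. Every admissible sequence of systems and protocols has $\liminf\min_j\Delta_j/\Delta_\infty\ge\rho$, and some admissible sequence has $\limsup\max_j\Delta_j/\Delta_\infty\le\rho$.

## III. Preliminaries on Collection Times and Age

We rescale time so that every edge has rate $\lambda=\ln\frac n{n-k}$. A given node then contacts $j$ within one time unit with probability $k/n$, and updates have rate $\Delta_\infty$.

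**Lemma 1.** *Fix $c>0$ with $c\ne1$. There is $\eta>0$ with the following property. Among any $n-1$ or $n$ given nodes other than $j$, the number that contact $j$ in a given interval of length $c$ is at most $(1-\eta)k$ if $c<1$, and at least $(1+\eta)k$ if $c>1$, except with probability $e^{-\Omega(k)}$. If $k/n\to0$, any $\eta<|c-1|$ works.*

**Proof:** Let $f_c(x)=(1-(1-x)^c)/x$, with $f_c(0)=c$. A node that makes contact in unit time with probability $x$ does so in time $c$ with probability $xf_c(x)$. On $[0,\kappa]$, the function $f_c$ is continuous, below $1$ if $c<1$, and above $1$ if $c>1$. It is therefore bounded away from $1$. The count is a sum of independent indicators with mean $(1+o(1))kf_c(k/n)$, so Chernoff's bound applies. ∎

Both converses rest on the next lemma.

**Lemma 2.** *Let the random times $\theta_1<\theta_2<\cdots$ and numbers $D_i$ be such that $N_j(t)=0$ for $t<\theta_1$, and $t-\tau_{N_j(t)}\ge D_i+t-\theta_i$ from $\theta_i$ until the next such time. Fix $\gamma>0$, and call $\frac12(\gamma-D_i)_+^2$ the gain at $\theta_i$. Then*
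$$\frac{\Delta_j}{\Delta_\infty}\ge\gamma-\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{\theta_i\le T}\frac{(\gamma-D_i)_+^2}{2}-o(1).$$

**Proof:** Put $A(t)=t-\tau_{N_j(t)}$. Integrating $(\gamma-A)_+$ over each interval gives
$$\int_0^TA(t)\,dt\ge\gamma T-\frac{\gamma^2}2-\sum_{\theta_i\le T}\frac{(\gamma-D_i)_+^2}2 .$$

To pass to version age, fix $t$ and $\varepsilon\in(0,1)$. Let $X(y)$ be $(1-\varepsilon)\Delta_\infty y$ minus the number of updates in $(t-y,t]$. Since $1-e^{-2\varepsilon}\ge2\varepsilon(1-\varepsilon)$, the process $e^{2\varepsilon X(y)}$ is a supermartingale. The maximal inequality gives $\mathbb E\sup_yX(y)\le1/(2\varepsilon)$. Taking $y=A(t)$,
$$\mathbb E[N_0(t)-N_j(t)]\ge(1-\varepsilon)\Delta_\infty\mathbb EA(t)-\frac1{2\varepsilon}.$$
Now choose $\varepsilon=\Delta_\infty^{-1/2}$. ∎

Both constructions use the same *periodic protocol*. Each key contains a short part, called its *hint*, and any $d$ distinct hints allow a node to decode. Fix $P>0$, $c>1$ and $\varepsilon>0$, and put $D=c+\varepsilon$.

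Epoch $q=0,1,\dots$ is the interval $[qP,qP+D)$. It serves the first version generated in $[qP,qP+\varepsilon)$, if there is one. Each holder of that version keeps only its hint and sends it at every contact. All data of an epoch are erased when the epoch ends, and keys of unserved versions are discarded on arrival.

**Lemma 3.** *If $d=\lceil(1+\eta)k\rceil$, with $\eta$ given by Lemma 1 for $c$, then the periodic protocol has $\Delta_j\le(D+P/2+o(1))\Delta_\infty$ for every $j$.*

**Proof:** Say that epoch $q$ fails if it serves no version, or if fewer than $d$ holders contact $j$ in $[qP+\varepsilon,qP+D)$. This event depends only on what happens during the epoch. By Lemma 1, its probability is at most some $p=o(1)$. Epochs that are $w=\lceil D/P\rceil$ apart are disjoint, so $f$ consecutive epochs all fail with probability at most $p^{\lceil f/w\rceil}$.

At time $t\ge D$, let $q$ be the last completed epoch. The version age is at most the number of updates in $[qP,t]$, plus the number in $[(q-f)P,(q-f+1)P)$ for each $f\ge1$ such that epochs $q-f+1,\dots,q$ all fail. Each of the latter counts is independent of the corresponding failure event. The expected version age is thus at most
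$$\Delta_\infty\Big(t-qP+\frac{Pwp}{1-p}\Big).$$
The time average of $t-qP$ is $D+P/2$. ∎

## IV. Age Analysis for General Threshold Systems

### A. Scalable Homogeneous Network with $s$ Subscribers

**Theorem 1.** *Consider the SHN in regime (2), with any $0\le s\le n$. Suppose that $\beta\to\infty$, or that the key size is unrestricted. Under average memory $M>0$, the optimal age ratio is*
$$1+\frac1{2M}.$$
*Under a noninteger peak memory $M>1$, it is $1+\frac1{2\lfloor M\rfloor}$. The latter expression is also a lower bound for integer $M\ge1$.*

The theorem says that the memory needed for a given age ratio does not grow with the threshold. For achievability, we need a system whose keys can be merged as they arrive.

**Lemma 4.** *For all $\eta,\varepsilon>0$ there is $\beta_0$ such that the following holds for all large $k$ and all $n\ge d=\lceil(1+\eta)k\rceil$. There is a threshold system with keys of size at most $1+\beta_0/k$ and hints of size at most $\beta_0/k$, in which any $d$ distinct hints, arriving in any order, can be decoded with memory $1+\varepsilon$.*

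**Proof:** Choose $C$ with $4e^{-C\eta}\le\varepsilon/(1+\varepsilon)$. For an integer $N$, put
$$u=\lceil Ne^{-C}/2\rceil,\qquad u'=\lfloor2Ne^{-C(1+\eta)}\rfloor .$$
Then $u/(u-u')\le1+\varepsilon$. We first find sets $J_1,\dots,J_n\subseteq\{1,\dots,N\}$ such that

- any $k$ of the sets leave at least $u$ elements uncovered;
- any $d$ of the sets leave at most $u'$ elements uncovered;
- every set has at most $2CN/k$ elements.

Put each element in each set independently with probability $C/k$. An element avoids $k$ given sets with probability $(1+o(1))e^{-C}$, and $d$ given sets with probability at most $e^{-C(1+\eta)}$. By Chernoff's bound, some requirement fails with probability at most $2n^de^{-\Omega(N)}+ne^{-CN/(3k)}$. This is below $1$ when $N$ is a large enough multiple of $k\ln n$.

*Encoding.* Take a finite field $\mathbb F$ with more than $\max(N,n)$ elements. Let $V$ be a $u\times N$ Vandermonde matrix, with columns $(1,x,\dots,x^{u-1})$ for distinct $x\in\mathbb F$. Given $W\in\mathbb F^{u-u'}$, draw $X\in\mathbb F^N$ uniformly subject to
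$$VX=(0,W),$$
where $0$ has $u'$ entries. Key $i$ consists of the hint $X_{J_i}$ and a Shamir share of $W$, generated with independent randomness. The hint has size at most $2CN/(k(u-u'))\le4(1+\varepsilon)Ce^C/k$.

Any $k+1$ keys determine $W$ through their Shamir shares. For any $k$ keys, the uncovered columns of $V$ have rank $u$, so the covered coordinates of $X$ are uniform for every value of $W$. Given $W$, the $k$ Shamir shares are uniform and independent of $X$. Hence the $k$ keys are independent of $W$.

*Decoding.* Let $\tilde X$ agree with $X$ on the coordinates seen so far and be zero elsewhere. The receiver stores only the accumulator $V\tilde X$, whose size is at most $u/(u-u')\le1+\varepsilon$. When a hint arrives, it adds the contribution of the new coordinates.

After $d$ distinct hints, $X-\tilde X$ is supported on a known set of at most $u'$ coordinates. The first $u'$ entries of $V(X-\tilde X)=(0,W)-V\tilde X$ are known. By the Vandermonde property they determine $X-\tilde X$, and hence $W$. ∎

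**Proof of Theorem 1:** *Upper bound.* Run the periodic protocol with the system of Lemma 4. In each epoch a node stores one accumulator and at most one hint of its own. Together these have size at most $1+2\varepsilon$ for large $k$.

For average memory, take $P=(1+2\varepsilon)D/M$. For peak memory, take $P=D/\lfloor M\rfloor$, so that at most $\lfloor M\rfloor$ epochs overlap, and choose $\varepsilon$ with $(1+2\varepsilon)\lfloor M\rfloor\le M$. By Lemma 3, the ratio is at most $D+P/2+o(1)$. Since $\beta\ge\beta_0$ eventually, we may let $c\downarrow1$ and $\varepsilon\downarrow0$ sufficiently slowly with $k$. This gives both upper bounds.

*Lower bound.* Let $M'=M$ for average memory and $M'=\lfloor M\rfloor$ for peak memory. Fix a node $j$ and $c<1$, and put $\gamma=c+c/M'$.

Call version $\ell$ *regular* if, in every subinterval of $[\tau_\ell,\tau_\ell+\gamma+1]$ of length at most $c$, at most $k-1$ of its holders contact $j$. Each such subinterval lies in one of a bounded number of intervals of length $(1+c)/2$. By Lemma 1, a version is irregular with probability $e^{-\Omega(k)}$.

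Call a record *regular* if its version is regular and its delay is at most $\gamma$. A regular record has delay greater than $c$. Otherwise, everything that has reached $j$ would involve at most $k$ keys of that version, including the key of $j$.

Suppose that $q$ regular records fall in $(t,t+c]$, and let $\mathbf W$ list their updates. All arrivals at $j$ in this interval are functions of a collection $\mathbf Y$ of keys containing at most $k$ keys of each of these $q$ versions. Thus $\mathbf W$ is independent of $\mathbf Y$, and it is a function of $(Z_j(t),\mathbf Y)$. Therefore
$$q=H(\mathbf W\mid\mathbf Y)\le H(Z_j(t))\le\mu_j(t).$$
Integrating over $t$ shows that the number of regular records up to time $T$ is at most $\frac1c\int_0^T\lfloor\mu_j(t)\rfloor\,dt$. Their expected rate is at most $M'/c$.

Apply Lemma 2 to the records and their delays. A regular record gains at most $(\gamma-c)^2/2$, and a record with delay above $\gamma$ gains nothing. Irregular versions contribute at most $\Delta_\infty e^{-\Omega(k)}\gamma^2/2=o(1)$ per unit time. Hence
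$$\frac{\Delta_j}{\Delta_\infty}\ge\gamma-\frac{M'(\gamma-c)^2}{2c}-o(1)=c\Big(1+\frac1{2M'}\Big)-o(1).$$
Let $c\uparrow1$. ∎

**Remark 1.** For fixed $c$ and $\varepsilon$, the protocol sends messages of size $O(1/k)$, while the converse permits messages of any size. A limit of one key per message therefore does not change Theorem 1.

### B. Arbitrary Network in Full Subscription

Let node $j$ have $n_j$ in-neighbors, and let $\mathcal X_{(k:n_j)}$ be the time until $k$ of them have contacted it. By [1, Thm. 1], its age under the memory scheme is $\Delta_{\infty,j}=\lambda_s\mathbb E[\mathcal X_{(k:n_j)}]$.

**Corollary 1.** *Consider networks in full subscription with $k\to\infty$. Suppose that $k\le\kappa n_j$ for all $j$, and that the rates of the edges into any one node differ by at most a fixed factor $\chi$. Suppose also that $\min_j\Delta_{\infty,j}\to\infty$ and $\max_j\Delta_{\infty,j}=e^{o(k)}$. Then Theorem 1 holds with the age of each node $j$ divided by $\Delta_{\infty,j}$.*

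**Proof:** Define the time unit $t_j$ of node $j$ by $\sum_i(1-e^{-\lambda_{ij}t_j})=k$. The smallest term is at most $\kappa$, so all terms are at most $1-(1-\kappa)^\chi<1$. The proof of Lemma 1 therefore applies to the in-neighbors of $j$, uniformly in $j$.

For $c<1$, this gives $\mathcal X_{(k:n_j)}>ct_j$ with probability $1-o(1)$. For $c>1$, successive intervals of length $ct_j$ independently contain $k$ distinct contacts with probability $1-o(1)$. Thus $\Delta_{\infty,j}=(1+o(1))\lambda_st_j$. The lower bound now follows as before, because $\Delta_{\infty,j}\to\infty$ and $\Delta_{\infty,j}e^{-\Omega(k)}\to0$.

For the upper bound, round each $t_j$ up to a power of $1+\varepsilon$. This leaves $o(k)$ classes. Run one periodic protocol for each class, all with the same threshold system. Every node forwards its own hints for all classes, but keeps accumulators only for its own class. The hints occupy $o(k)\cdot O(1/k)=o(1)$ memory, and the rounding multiplies the bound of Lemma 3 by at most $1+\varepsilon$. ∎

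## V. Age Analysis for Ideal Threshold Systems

The keys of Lemma 4 are only slightly longer than the update. We now show that this small excess is necessary.

**Theorem 2.** *Consider the SHN in regime (2) with $s=n$. Suppose that either*

*(a) $\beta=0$ and $k/n\to0$, or*

*(b) $\beta\to0$ and $n\ge k^3$.*

*Under average memory $M>0$, the optimal age ratio is*
$$1+\frac{1+\sqrt{1+4M}}{2M}.$$

Throughout this section, put $\delta=1/\sqrt{1+4M}$. Then $M=(1-\delta^2)/(4\delta^2)$, and the claimed ratio equals $(1+\delta)/(1-\delta)$.

The proof shows that decoding a version with delay $1+x$, where $0<x\le1$, costs a memory–time area of $(1+x)^2/(2x)$. In Sec. IV the corresponding area was close to $1$ for small $x$.

### A. Upper Bound

Let $d=\lceil(1+\delta)k\rceil$, and let $W=(w_1,\dots,w_{d-k})$ over a finite field with more than $n$ elements. Following [10]–[12], form the polynomial
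$$f(x)=r_0+\dots+r_{k-1}x^{k-1}+w_1x^k+\dots+w_{d-k}x^{d-1},$$
with independent uniform $r_i$. Key $i$ consists of the hint $f(x_i)$, where the $x_i$ are distinct, and of independently generated Shamir shares of $w_2,\dots,w_{d-k}$.

Any $k$ keys are uniform for every $W$. Any $k+1$ keys give $w_2,\dots,w_{d-k}$, and then $w_1$ by interpolation. Each key has $d-k$ symbols, so the system is ideal. Any $d$ hints determine $W$, and a hint has size at most $1/(\delta k)$.

Run the periodic protocol with $c=1+\delta+\varepsilon$ and $\eta=\delta$, storing the hints as they arrive. At time $y$ into an epoch, a node holds at most $1+n\lambda y$ of its hints in expectation, and $n\lambda=(1+o(1))k$. The expected area of an epoch is thus at most $D^2/(2\delta)+o(1)$. The period $P=(1+\varepsilon)D^2/(2\delta M)$ meets the memory constraint for large $k$. As $\varepsilon\downarrow0$, the bound of Lemma 3 tends to
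$$1+\delta+\frac{(1+\delta)^2}{4\delta M}=\frac{1+\delta}{1-\delta}. \tag{3}$$

### B. Lower Bound

The argument has three steps. First, the information that the memory holds about incoming keys grows almost convexly in time (Lemma 5). Second, this convexity makes the memory needs of different versions add up, even if they are stored jointly (Lemma 6). Third, the need of one version sums to the area stated above (Lemma 7).

**Slots and frames.** Fix a node $j$, a number $c<1$, and integers $L\ge2$ and $F$. These are constants as $k\to\infty$. Let $\eta$ be given by Lemma 1, and put
$$h=\frac cL,\qquad\gamma_0=\frac{(1+\delta)^2}{1-\delta},\qquad\gamma=c\gamma_0-2h,\qquad Q=\lceil\gamma/h\rceil+1 .$$

Draw an offset $\omega$ uniformly from $[0,h)$, independently of the history. *Slot* $r$ is $(\omega+(r-1)h,\omega+rh]$, with no events at negative times. Let $Z_r$ and $\mu_r$ be the memory content of $j$ and its size at the end of slot $r$. Let $U(r,v)$ be the set of subscribers that contact $j$ in slots $r+1,\dots,v$. Slot $r$ is *calm* if $|U(r,r+L)|\le(1-\eta)k$.

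Group slots $0,1,\dots$ into *frames* of $F$ consecutive slots. A frame is *good* if it contains at most $k\ln k$ updates, and if all its slots and the slot preceding it are calm. By Lemma 1 and $\Delta_\infty=O(k)$, a frame is good with probability $1-o(1)$.

If some version generated in slot $b$ produces a record, let $t_b$ be the slot of the first such record. Since records have increasing versions, $t_b$ is nondecreasing in $b$. Slot $b$ is *counted* if $t_b\le b+Q$ and slots $b,\dots,b+Q$ lie in one good frame.

**Tracked versions.** We work in one good frame at a time. In case (a), we *track* all versions generated in the frame. In case (b), we track only the version of the first record of each counted slot, so at most $F$ versions are tracked.

Let $R$ consist of all keys of node $j$, together with the updates and keys of all untracked versions. Let $\mathbf W_b$ list the tracked updates of slot $b$, and let $\mathbf Y_U$ list the tracked keys held by the nodes in $U$. For $b-1\le r\le v$, define
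$$a_b(r,v)=H(\mathbf W_b)-H\big(\mathbf W_b\mid Z_r,R,\mathbf Y_{U(r,v)},\mathbf W_{<b}\big).$$
This measures what $j$ could know about slot $b$ by the end of slot $v$ if it forgot nothing after slot $r$. It is nonnegative and nondecreasing in $v$.

For a counted slot $b$, put $p_b=b-1+L$. Then
$$a_b(r,v)\ge a_b(v,v),\qquad a_b(r,t_b)\ge1\ \text{ if }r<t_b,\qquad a_b(r,p_b)=0\ \text{ if }r\le p_b. \tag{4}$$
The first two relations hold because $(Z_r,R,\mathbf Y_{U(r,v)})$ determines everything that $j$ stores or receives in slots $r+1,\dots,v$. For the third, the conditioning depends on the tracked versions of slot $b$ only through the keys of $U(b-1,p_b)\cup\{j\}$. This set has at most $k$ nodes, since slot $b-1$ is calm. Taking $r=b-1$ in (4) also shows that $t_b>p_b$.

**An information profile.** Fix a slot $r$ of the frame. Let $\Sigma$ be the set of tracked versions generated up to slot $r$, and let $\mathbf Y'_U$ be their keys held by $U$. For $b\le r$ and a set $U$ of subscribers other than $j$, define
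$$G_b(U)=\alpha|\Sigma||U|+H(\mathbf W_{\le b})-H\big(\mathbf Y'_U,\mathbf W_{\le b}\mid Z_r,R\big).$$
Versions generated after slot $r$ are independent of $Z_r$ and of all earlier versions. Hence
$$G_b(U(r,v))-G_{b-1}(U(r,v))=a_b(r,v). \tag{5}$$

Adding a node $i\notin U$ increases $G_b$ by
$$\partial_iG_b(U)=\alpha|\Sigma|-H\big(\mathbf Y'_i\mid Z_r,R,\mathbf Y'_U,\mathbf W_{\le b}\big). \tag{6}$$
This marginal is nonnegative, and it is nondecreasing in both $U$ and $b$.

For $|U|\le k-1$, secrecy and (1) give $H(\mathbf Y'_U,\mathbf W_{\le b}\mid R)\ge|\Sigma||U|+H(\mathbf W_{\le b})$. Conditioning on $Z_r$ lowers this by at most $\mu_r$. In both cases (a) and (b), it follows that
$$0\le G_b(U)\le K_r:=\mu_r+F\beta\qquad\text{for }|U|\le k-1. \tag{7}$$

For $r<v\le r+L$, put $e_b(v)=G_b(U(r,v))-G_b(U(r,v-1))$. By (6), $e_b(v)$ is nonnegative and nondecreasing in $b$. We measure its failure to be nondecreasing in $v$ by
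$$\Xi_r=\sum_b\ \sum_{v=r+1}^{r+L-1}\big(e_b(v)-e_b(v+1)\big)_+,$$
where $b\le r$ ranges over the frame. Set $\Xi_r=0$ in frames that are not good.

**Lemma 5.** *$\mathbb E\,\Xi_r\le o(1)(\mathbb E\mu_r+1)$, uniformly over $r$, the offset, the system and the protocol.*

**Proof:** Condition on the offset and on the history up to the end of slot $r$. Write $K=K_r$. We may assume that $K>0$ and that the frame has had at most $k\ln k$ updates so far.

In case (a), let $\mathcal G$ consist of the at most $F$ functions $G_b$. In case (b), the set $\Sigma$ depends on the future. We then let $\mathcal G$ contain the functions $G_b$ for every choice of $\Sigma$ as a set of at most $F$ versions generated so far in the frame. Thus $|\mathcal G|=k^{O(1)}$. In both cases the conditioning fixes $\mathcal G$, and its members satisfy (6) and (7).

Let $U_y$ be the set of subscribers that contact $j$ in the next $y$ time units. Let $\zeta$ be the first time that $|U_y|>(1-\eta)k$, or $c$ if that is earlier.

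Take $g\in\mathcal G$, a set $U$ with $|U|\le(1-\eta)k$, and $z=\lfloor\eta k\rfloor-1$. Since marginals grow with the set, (7) shows that any $z$ of the numbers $\partial_ig(U)$ sum to at most $K$. The squares of the $z$ largest thus sum to at most $K^2$, and each remaining number is at most $K/z$. As $\lambda=O(k/n)$,
$$\lambda\sum_{i\notin U}\big(\partial_ig(U)\big)^2\le\lambda K^2\Big(1+\frac n{z^2}\Big)=O\Big(\frac kn+\frac1k\Big)K^2. \tag{8}$$

Put $\nu_g(y)=\lambda\sum_{i\notin U_y}\partial_ig(U_y)$. Future contacts are independent of the conditioning, so
$$X_g(y)=g(U_{y\wedge\zeta})-g(\emptyset)-\int_0^{y\wedge\zeta}\nu_g(y')\,dy'$$
is a martingale. Its predictable variation is bounded by the right side of (8). We claim that, with probability $1-o(1)$,
$$|X_g(y)|\le o(1)K\qquad\text{for all }g\in\mathcal G\text{ and }y\in\{0,h,\dots,Lh\}. \tag{9}$$
In case (a), this is Chebyshev's inequality.

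In case (b), let $g_\ell\in\mathcal G$ be the function with $\Sigma=\{\ell\}$ and $b=r$. Apply the chain rule to (6), and condition the term of version $\ell$ further on its update and on all other versions. This gives
$$\partial_ig(U)\le\sum_{\ell\in\Sigma}\partial_ig_\ell(U).$$
Call $i$ *heavy* at $U$ if $\partial_ig_\ell(U)>K/\sqrt k$ for some $\ell$. Each $\ell$ makes at most $\sqrt k$ nodes heavy. Since $n\ge k^3$, heavy nodes make contact at a total rate of at most $\lambda k^{3/2}\ln k=o(1)$. With probability $1-o(1)$, none joins $U_y$ up to time $\zeta$. Their contribution to the integral in $X_g$ is $o(1)K$ for every $g$.

The part of $X_g$ due to the other nodes is a martingale with jumps at most $J=FK/\sqrt k$ and predictable variation at most $V=O(K^2/k)$. Bernstein's inequality for martingales [18, Lemma 2.1] says that such a martingale reaches absolute value $x$ with probability at most $2\exp(-x^2/(2(xJ+V)))$. For $x=Kk^{-1/4}$, this is $\exp(-\Omega(k^{1/4}))$. A union bound over $\mathcal G$ proves (9).

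Finally, if $r$ is calm, then $\zeta=c$. For $y<y'\le c$, monotonicity of the marginals gives
$$\nu_g(y)-\nu_g(y')\le\lambda\sum_{i\in U_{y'}\setminus U_y}\partial_ig(U_y)\le\lambda K=o(1)K.$$
So on the event (9), every term of $\Xi_r$ is $o(1)K$. Off that event, every term is at most $K$. There are at most $FL$ terms, and $K\le\mu_r+1$ for large $k$. ∎

We now charge memory to the counted slots. Let $b$ be counted and $b\le r<t_b$. Put
$$I_b=\begin{cases}\{r+1\},&p_b\le r,\\ \{p_b+1,\dots,t_b\},&p_b>r.\end{cases}$$
Let $\sigma_b(r)$ be the mean of $a_b(r,v)-a_b(r,v-1)$ over $v\in I_b$. The *charge* of $b$ at $r$ is
$$C_b(r)=\begin{cases}a_b(r,r+L),&t_b>r+L,\\ a_b(r,t_b)+(r+L-t_b)\,\sigma_b(r),&t_b\le r+L.\end{cases}$$
All charges are nonnegative.

**Lemma 6.** *For every slot $r$ of a good frame, $\sum_bC_b(r)\le K_r+L\,\Xi_r$.*

**Proof:** Let $b_1<\dots<b_q$ be the slots charged at $r$, and let $r<v_1\le\dots\le v_q\le v\le r+L$. We claim that
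$$\sum_{i=1}^q\big(e_{b_i}(v_i)-e_{b_i-1}(v_i)\big)\le e_{b_q}(v)+\Xi_r. \tag{10}$$
Indeed, $e_{b_1-1}(v_1)\ge0$, and $e_{b_i-1}(v_i)\ge e_{b_{i-1}}(v_i)$ for $i\ge2$. With $v_{q+1}=v$, the left side is therefore at most
$$e_{b_q}(v)+\sum_{i=1}^q\big(e_{b_i}(v_i)-e_{b_i}(v_{i+1})\big),$$
and the last sum is at most $\Xi_r$.

Given $v$, take $v_i=v$ if $t_{b_i}\ge v$. Otherwise, take $v_i$ to be the $\xi$-quantile of the uniform distribution on $I_{b_i}$, with one uniform variable $\xi$ for all $i$. Both endpoints of $I_b$, and also $t_b$, are nondecreasing in $b$. Hence the $v_i$ are ordered as required.

By (5), the $i$th summand of (10) equals $a_{b_i}(r,v_i)-a_{b_i}(r,v_i-1)$. Average (10) over $\xi$ and sum over $v=r+1,\dots,r+L$:
$$\sum_i\big(C_{b_i}(r)-a_{b_i}(r,r)\big)\le G_{b_q}(U(r,r+L))-G_{b_q}(\emptyset)+L\,\Xi_r .$$
By (5), $\sum_ia_{b_i}(r,r)\le G_{b_q}(\emptyset)$. Now apply (7). ∎

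**Lemma 7.** *For a counted slot $b$, put $\delta_b=\min\{1,(t_b-p_b)/L\}$. Then*
$$\sum_{r=b}^{t_b-1}C_b(r)\ge(L-1)\frac{(1+\delta_b)^2}{2\delta_b}.$$

**Proof:** Write $t=t_b$, $p=p_b$ and $f=L\delta_b$. Put $x(v)=a_b(v,v)$ for $v<t$, and $x(t)=1$. By (4), $x(p)=0$, and $a_b(r,v)\ge x(v)$ for $r<v\le t$. We use three disjoint ranges of $r$, all within $[b,t-1]$.

*The range $t-f\le r<t$.* Here $r\ge p$, so
$$C_b(r)\ge1+(r+L-t)\big(x(r+1)-x(r)\big).$$
Either $f=L$ or $t-f=p$, so $(L-f)x(t-f)=0$. Summation by parts shows that this range contributes at least
$$f+L-1-\sum_{t-f<v<t}x(v).$$

*The range $r=v-L$ with $t-f<v<t$.* Here $C_b(r)=a_b(r,v)\ge x(v)$. These charges cancel the last sum.

*The range $t-L\le r<p$, which is present only if $f<L$.* By (4), $\sigma_b(r)\ge1/f$, so $C_b(r)\ge1+(r+L-t)/f$. This range contributes at least
$$L-f+\frac{(L-f)(L-f-1)}{2f}.$$

The total is at least
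$$2L-1+\frac{(L-f)(L-f-1)}{2f}=\frac{(L+f)(L+f-1)}{2f}\ge(L-1)\frac{(1+\delta_b)^2}{2\delta_b}.\qquad∎$$

**Proof of Theorem 2:** The upper bound is (3). For the lower bound, we first note that
$$(\gamma_0-1-x)_+^2\le\psi\,\frac{(1+x)^2}x\quad\text{for }0<x\le1,\qquad\text{where }\psi=\frac{4\delta^3}{(1-\delta)^2}. \tag{11}$$
For $x<\gamma_0-1$, the logarithmic derivative of $x(\gamma_0-1-x)^2/(1+x)^2$ is
$$\frac{1-x}{x(1+x)}-\frac2{\gamma_0-1-x}.$$
It is decreasing for $x\le1$ and vanishes at $x=\delta$, where the function equals $\psi$. This proves (11).

Apply Lemma 2 with the following times $\theta_i$: for each slot $b$ whose versions produce a record, take the first such record and put $D_i=(t_b-b-1)h$. The hypothesis holds because, until the next such time, the newest decoded version is one generated in slot $b$.

A slot with $t_b>b+Q$ gains nothing. The other uncounted slots form an expected fraction of at most $Q/F+o(1)$ of all slots, and each gains at most $(\gamma+h)^2/2$.

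A counted slot has $D_i=(L+t_b-p_b-2)h\ge c(1+\delta_b)-2h$. By (11) and Lemma 7, its gain is at most
$$\frac{c^2}2(\gamma_0-1-\delta_b)_+^2\le\frac{c^2\psi}{L-1}\sum_rC_b(r).$$

Averaging over the offset gives
$$\mathbb E\sum_{r:\,\omega+rh\le T}\mu_r=\frac1h\,\mathbb E\int_0^T\mu_j(t)\,dt .$$
By Lemmas 5 and 6, the expected total charge per unit time is therefore at most $(M+o(1))/h$. Lemma 2 now yields
$$\frac{\Delta_j}{\Delta_\infty}\ge c\gamma_0-2h-\frac L{L-1}\,c\psi M-\frac{Q(\gamma+h)^2}{2hF}-o(1).$$
Let $k\to\infty$, then $F\to\infty$, then $L\to\infty$, and finally $c\uparrow1$. The limit is
$$\gamma_0-\psi M=\frac{(1+\delta)^2}{1-\delta}-\frac{\delta(1+\delta)}{1-\delta}=\frac{1+\delta}{1-\delta}.\qquad∎$$

## VI. Discussion on the Value of Memory

Inverting the two laws gives the average memory needed for an age of $(1+\varepsilon)\Delta_\infty$. Under the respective assumptions of Theorems 1 and 2,
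$$M_{\text{general}}=\frac1{2\varepsilon},\qquad M_{\text{ideal}}=\frac{1+\varepsilon}{\varepsilon^2}.$$
Neither depends on the threshold or on the rates. Table I lists some values.

**Table I. Average memory, in updates, needed for a given age ratio as $k\to\infty$**

| Age ratio | General systems | Ideal systems |
|---|---|---|
| 2 | 0.5 | 2 |
| 1.5 | 1 | 6 |
| 1.25 | 2 | 20 |
| 1.1 | 5 | 110 |
| 1.01 | 50 | 10100 |

The exponential age of the memoryless scheme in [1] is thus not forced by a shortage of memory. It comes from abandoning a version whenever a new one appears.

The gap between the two columns comes from not knowing who will make contact next. A receiver that knew its next $k+1$ senders could accumulate the Lagrange sum of Shamir's scheme in one unit of memory. When the senders are random and the system is ideal, a memory that lets the next key reveal part of the update must also be correlated with the keys of many other nodes. Lemma 5 quantifies this effect, and the overlapping hints of Lemma 4 avoid its cost.

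These results are asymptotic. The constant $\beta_0$ of Lemma 4 grows exponentially in $1/\eta$, so that construction needs a large $k$ to come close to its limit.

## VII. Conclusion

We have determined, for large thresholds and without relaying, how the version age of threshold-coded gossip depends on memory. General systems pay a factor $1+\frac1{2M}$ for average memory $M$. Ideal systems with fixed holders and $k/n\to0$ pay $1+\frac{1+\sqrt{1+4M}}{2M}$.

Several cases remain open. We have not determined the tradeoff for keys of size $1+\beta/k$ with constant $\beta>0$, or the exact ratio at an integer peak memory. For ideal systems, we have not determined it under peak memory, in partial key subscription, or for $k$ proportional to $n$.
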